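# A bi-level second-order method adaptive to the Hessian at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained minimization of a convex function whose fourth derivative is bounded by a known constant $M$. Nesterov's bi-level second-order method finds an $\epsilon$-solution in $O((MR_0^4/\epsilon)^{1/4})$ iterations, where $R_0=\|x_0-x^*\|$. Later methods reach the exponent $1/5$, which is optimal in terms of $R_0$. We show that $R_0$ can be replaced by a smaller quantity. Let $A=\nabla^2f(x^*)$. For every splitting $x_0-x^*=u+A^{1/2}w$, our method needs
$$O\big((M\|u\|^4/\epsilon)^{1/5}+(1+M\|w\|^2)^{3/10}\mathcal L\big)$$
iterations, where $\mathcal L$ is logarithmic in $1/\epsilon$ and the data. An iteration uses one Hessian and $O(\mathcal L)$ gradients. The method needs only $x_0$ and $M$. If $x_0-x^*=A^\alpha w$ with $\|w\|$ bounded and $0\le\alpha<\frac12$, the exponent of $1/\epsilon$ becomes $\frac{3(1-2\alpha)}{5(3+2\alpha)}$. For $\alpha=\frac12$ the convergence is linear. For deterministic methods in sufficiently high dimension, we prove that these exponents are exact. For the same methods, our bound is optimal up to logarithmic factors for every pair $(A,x_0-x^*)$, prescribed up to rotation and padding with zeros.

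## 1 Introduction

**Motivation.** In [13], Nesterov implemented an accelerated third-order proximal-point scheme by a second-order method. His Theorem 4 gives an $\epsilon$-solution in $O((MR_0^4/\epsilon)^{1/4})$ iterations, each with one Hessian and logarithmically many gradients. The exponent was reduced to $1/5$, up to logarithms, in [8, 14]. The schemes of [3, 9] remove the logarithm from the number of outer steps. Recently, Dorn [5] removed it from the total number of second-order oracle calls, leaving only an additive double logarithm. Inexact and lazy Hessians are studied in [4, 17].

The lower bounds of [1, 5] show that the rate $MR_0^4/k^5$ cannot be improved in terms of $M$ and $R_0$. However, $R_0$ gives the same weight to all directions. A second-order method should have little trouble with directions of large curvature, and one expects only the remaining part of $x_0-x^*$ to matter. The difficulty is that the Hessian may change by much more than its small eigenvalues between $x_0$ and $x^*$.

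In this paper we determine how much the single matrix $A=\nabla^2f(x^*)$ says about the global complexity. Let $d_\mu$ be the projection of $x_0-x^*$ onto the eigenvectors of $A$ with eigenvalues at most $\mu$. Up to logarithmic factors, the complexity for deterministic methods in high dimension is
$$G(\epsilon)=\max_{\mu>0}\ \min\left\{\Big(\frac{M\|d_\mu\|^2}{\mu}\Big)^{3/10},\ \Big(\frac{M\|d_\mu\|^4}{\epsilon}\Big)^{1/5}\right\}.\tag{1}$$
This quantity never exceeds $(MR_0^4/\epsilon)^{1/5}$, and it can be smaller by a power of $\ep\!$silon. For example, if $A$ has eigenvalues $i^{-2}$ and the corresponding coordinates of $x_0-x^*$ are $1/i$, the rate $k^{-5}$ improves to $k^{-35/3}$, uniformly in the dimension.

Several ingredients come from earlier work. Conditions $x_0-x^*=A^\alpha w$ are the *source conditions* of regularization theory [6], and splittings $u+A^{1/2}w$ are their approximate version [7]. Regularized monotone equations are analyzed under source conditions in [16]. Newton-type steps with a decreasing regularization parameter go back to [2]. They were used for generalized self-concordant functions in [11]. To our knowledge, the path estimate of Lemma 1, the resulting complexity bounds and the matching lower bounds are new.

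We assume no smallness of $w$ and no error bound of the kind used for restarts [15]. We also need no prior localization of $x^*$, such as the $\ell_1$-ball that speeds up first-order methods in [12].

In Section 2 we estimate the distance from the regularization path to the solution. In Section 3 we give a bi-level procedure for moving along this path. Section 4 contains the complete method and the main result, Theorem 1. The lower bounds are proved in Section 5, and Section 6 lists what remains open.

**Notation and generalities.** We work in $\mathbb R^n$ with the standard Euclidean norm. Other Euclidean norms reduce to this one by a change of variables. For $F\in C^4$, put $M_4(F)=\sup_x\|D^4F(x)\|$. Our problem is
$$f^*=\min_x f(x),\qquad f\text{ convex},\qquad M_4(f)\le M,$$
with $M>0$. We assume that a minimizer exists, fix any minimizer $x^*$, and write
$$A=\nabla^2f(x^*),\quad d=x_0-x^*,\quad R_0=\|d\|,\quad \mathcal L=\ln\Big(2+\frac{(\|A\|+MR_0^2)^2}{M\epsilon}\Big).$$
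We also use the function
$$\sigma(\mu)=\langle(A+\mu I)^{-1}d,d\rangle=\max_{h\ne0}\frac{\langle d,h\rangle^2}{\langle Ah,h\rangle+\mu\|h\|^2},\qquad\mu>0.\tag{2}$$
Constants in $O(\cdot)$ are absolute unless a subscript is shown. A first-order call returns the value and the gradient. In the proofs of upper bounds we divide $f$ by $M$ and thus take $M=1$.

Let $F$ be convex with $M_4(F)\le1$. Expanding $\nabla^2F(x\mp\xi h)\succeq0$ gives inequality (7) of [13]:
$$\pm D^3F(x)[h]\preceq\tfrac1\xi\nabla^2F(x)+\tfrac\xi2\|h\|^2I,\qquad\xi>0.\tag{3}$$
Substituting (3) into Taylor's formula with $\xi=1$ and $\xi=\frac23$, respectively, we get
$$\nabla^2F(x+h)\preceq2\nabla^2F(x)+\|h\|^2I,\tag{4}$$
$$F(x+h)\ge F(x)+\langle\nabla F(x),h\rangle+\tfrac14\langle\nabla^2F(x)h,h\rangle-\tfrac7{72}\|h\|^4.\tag{5}$$
Inequality (5) also appears in [5, Section 4.1].

## 2 Distance to the regularization path

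Let $M=1$. For $\lambda>0$, define
$$f_\lambda(x)=f(x)+\tfrac\lambda2\|x-x_0\|^2,\qquad s(\lambda)=\min\{s\ge1:\ \sigma(4\lambda\sqrt s)\le s\}.$$
Since $\sigma$ is continuous and non-increasing, $s(\lambda)$ is well defined and non-increasing in $\lambda$.

**Lemma 1.** *If $\|\nabla f_\lambda(z)\|\le\lambda^{3/2}$, then*
$$f(z)-f^*+\lambda\|z-x^*\|^2\le64\,\lambda^2s(\lambda)^{3/2}.\tag{6}$$

*Proof.* Put $s=s(\lambda)$, $h=z-x^*$, $D=f(z)-f^*$ and $V=D+\lambda\|h\|^2$. We have $\nabla f(z)=\lambda(d-h)+\nabla f_\lambda(z)$ and $D\le\langle\nabla f(z),h\rangle$. Hence
$$V\le\lambda\langle d,h\rangle+\lambda^{3/2}\|h\|\le\lambda\langle d,h\rangle+\lambda\sqrt V.\tag{7}$$
For $t\in(0,1]$, convexity and (5) give
$$tD\ge f(x^*+th)-f^*\ge\tfrac{t^2}4\langle Ah,h\rangle-\tfrac{7t^4}{72}\|h\|^4.$$
Take $t=s^{-1/2}$ and $\mu=4\lambda\sqrt s$. Since $\|h\|^2\le V/\lambda$, we obtain
$$\langle Ah,h\rangle+\mu\|h\|^2\le4\sqrt s\,V+\frac7{18}\cdot\frac{V^2}{s\lambda^2}.$$
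Now use (2), $\sigma(\mu)\le s$ and $\sqrt{7/18}\le\frac58$:
$$\lambda\langle d,h\rangle\le2\lambda s^{3/4}\sqrt V+\tfrac58V.$$
Together with (7), this gives $\frac38V\le3\lambda s^{3/4}\sqrt V$, which implies (6). ∎

The proof uses the quadratic model at $x^*$ only on the fraction $s^{-1/2}$ of the segment $[x^*,z]$. Convexity covers the rest. This is the origin of the power $3/2$.

## 3 Bi-level minimization of a strongly convex function

In this section, $F$ satisfies $\nabla^2F\succeq I$ and $M_4(F)\le1$. Denote its minimizer by $x_F$, and put
$$F_*=F(x_F),\qquad\varrho=\max\{1,\|x_F\|\},\qquad L=\|\nabla^2F(x_F)\|.$$
None of these values is known to the method. Starting from the origin, we look for a point with $\|\nabla F\|\le1$. We call this task a *stage*.

On the lower level we use scheme (43) of [13], with an additional stopping test. For a center $y$, let
$$\Phi(x)=F(x)+\tfrac34\|x-y\|^4,\qquad\rho(x)=\tfrac12\langle\nabla^2F(y)(x-y),x-y\rangle+\tfrac34\|x-y\|^4,$$
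and let $\beta_\rho(x,x')=\rho(x')-\rho(x)-\langle\nabla\rho(x),x'-x\rangle$.

> **Procedure Prox$(y)$.** Set $T_0=y$. For $i\ge0$:
>
> 1. If $\|\nabla F(T_i)\|\le1$, terminate the whole stage with output $T_i$.
> 2. If $\|\nabla\Phi(T_i)\|\le\frac13\|\nabla F(T_i)\|$, return $T_i$.
> 3. Set $T_{i+1}=\arg\min_x\{\langle\nabla\Phi(T_i),x\rangle+\frac32\beta_\rho(T_i,x)\}$.

As in [13], an *iteration* is one call of Prox. It needs one Hessian.

**Lemma 2.** *If Prox$(y)$ returns $T$, then $g=\nabla F(T)$ satisfies*
$$\langle g,y-T\rangle\ge\tfrac13\|g\|^{4/3}.\tag{8}$$
*If $\|y-x_F\|\le\Gamma$, the call ends after $O(\ln(1+L+\Gamma))$ steps.*

*Proof.* Let $r=\|T-y\|$. Since $\nabla\Phi(T)=g+3r^2(T-y)$, the test in Step 2 gives
$$3r^2\langle g,y-T\rangle\ge\tfrac23\|g\|^2,\qquad3r^3\le\tfrac43\|g\|.$$
Thus $\langle g,y-T\rangle\ge\frac29(\frac94)^{2/3}\|g\|^{4/3}$, and (8) follows.

Inequality (3) with $\xi=2$ yields $\frac12\nabla^2\rho\preceq\nabla^2\Phi\preceq\frac32\nabla^2\rho$ (Theorem 3 in [13]). Let $\hat T$ minimize $\Phi$. These bounds and the optimality condition in Step 3 give the standard inequality [10]
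$$\Phi(T_{i+1})+\tfrac32\beta_\rho(T_{i+1},\hat T)\le\Phi(\hat T)+\beta_\rho(T_i,\hat T).$$
Since $\nabla^2\rho\succeq I$, we conclude that $\|T_i-\hat T\|^2\le2(\frac23)^i\rho(\hat T)$.

From $\Phi(\hat T)\le\Phi(x_F)$ we get $\|\hat T-y\|\le\Gamma$. By (4), $\rho(\hat T)$ is therefore bounded by a polynomial in $L$ and $\Gamma$. So is the norm of $\nabla^2\Phi$ on all segments $[T_i,\hat T]$. Hence $\|\nabla\Phi(T_i)\|\le\frac13$ after $O(\ln(1+L+\Gamma))$ steps. At that moment, one of the two tests succeeds. ∎

On the upper level, each step either decreases the objective or moves an auxiliary point towards $x_F$. This alternative is familiar from level methods. A related first-order coupling is used in [12].

> **Procedure Halve$(x,\Delta,v,R)$.** Set $\nu=\lceil(108R^4/\Delta)^{1/5}\rceil$ and $\gamma=(\Delta\nu^3/108)^{1/4}$. Repeat $3\nu$ times:
>
> 1. Compute $T=\mathrm{Prox}(x+\frac1\nu(v-x))$ and $g=\nabla F(T)$.
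> 2. If $F(T)\le F(x)-\frac\Delta{4\nu}$, set $x:=T$. Otherwise, set $v:=v-\gamma g/\|g\|$.
>
> Return $x$.

**Lemma 3.** *Let the input satisfy $F(x)-F_*\le\Delta$ and $\|v-x_F\|\le R$. Unless the stage terminates, the output satisfies $F(x)-F_*\le\Delta/2$.*

*Proof.* Suppose not. The value $F(x)$ never increases, so $F(x)-F_*>\Delta/2$ at all steps. Hence $x$ is updated fewer than $2\nu$ times.

Consider a step that updates $v$. Put $\tau=1/\nu$ and $y=x+\tau(v-x)$. The affine function $\ell=F(T)+\langle g,\cdot-T\rangle$ is a minorant of $F$. By (8),
$$F(T)+\tfrac13\|g\|^{4/3}\le\ell(y)\le(1-\tau)F(x)+\tau F_*+\tau\langle g,v-x_F\rangle.$$
Since $F(T)>F(x)-\tau\Delta/4$, it follows that
$$\tau\langle g,v-x_F\rangle\ge\frac{\tau\Delta}4+\frac{\|g\|^{4/3}}3\ge\Big(\frac{\tau\Delta}4\Big)^{1/4}\Big(\frac{\|g\|^{4/3}}3\Big)^{3/4}=\tau\gamma\|g\|.$$
Thus the update decreases $\|v-x_F\|^2$ by at least $\gamma^2$. This can happen at most $R^2/\gamma^2\le\nu$ times. The total number of steps is then less than $3\nu$, a contradiction. ∎

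It remains to guess the distance to the minimizer.

> **Procedure Stage$(F)$.** For $R=1,2,4,\dots$, perform the following round.
>
> 1. Set $x:=\mathrm{Prox}(0)$.
> 2. For $\Delta=4R^4,2R^4,\dots,\frac12$, set $x:=\mathrm{Halve}(x,\Delta,0,R)$ if $R^2\le2\Delta$, and $x:=\mathrm{Halve}(x,\Delta,x,\sqrt{2\Delta})$ otherwise.
> 3. Call Prox$(x)$.

**Lemma 4.** *Stage$(F)$ terminates after $O(\varrho^{2/5})$ iterations. Each of them makes $O(\ln(1+L+\varrho))$ first-order calls.*

*Proof.* By (8), the point $x$ from Step 1 and its gradient $g$ satisfy
$$F(x)-F_*\le\langle g,x-x_F\rangle\le\|g\|\|x_F\|-\tfrac13\|g\|^{4/3}\le3\varrho^4.\tag{9}$$
Consider a round with $R\ge\varrho$. By strong convexity, $F(x)-F_*\le\Delta$ implies $\|x-x_F\|\le\sqrt{2\Delta}$. So Lemma 3 applies inductively to all calls in Step 2, after which $F(x)-F_*\le\frac14$.

If Step 3 returned a point $T$, then (8) would give $\frac13\|\nabla F(T)\|^{4/3}\le F(x)-F(T)\le\frac14$. Such a point terminates the stage. Therefore only rounds with $R<2\varrho$ occur.

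The number of iterations in a round is at most
$$2+3\sum_\Delta\Big(1+\big(108\min\{R^4/\Delta,\,4\Delta\}\big)^{1/5}\Big)=O(R^{2/5}).$$
Indeed, there are $4+4\log_2R$ terms, and the minimum decreases geometrically on both sides of its peak $2R^2$. Summation over $R$ gives $O(\varrho^{2/5})$.

Finally, (9) holds in every round, so $\|x-x_F\|\le\sqrt6\varrho^2$ throughout. In each call of Halve, $\nu=O(\varrho^{2/5})$ and $\Delta=O(\varrho^4)$. Thus $v$ moves by at most $3\nu\gamma=O(\varrho^2)$, and Lemma 2 applies with $\Gamma=O(\varrho^2)$. ∎

## 4 The method and its complexity

We state the method for $M=1$. In general it is applied to $f/M$.

> **Path-Following Bi-Level Method**
>
> **Initialization.** If $\nabla f(x_0)=0$, stop. Otherwise, set $z_0=x_0$ and $\lambda_0=\|\nabla f(x_0)\|^{2/3}$.
>
> **Stage $j\ge1$.**
>
> 1. Set $\lambda_j=\lambda_{j-1}/4$ and $F_j(y)=\lambda_j^{-2}f_{\lambda_j}(z_{j-1}+\sqrt{\lambda_j}\,y)$.
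> 2. Set $z_j=z_{j-1}+\sqrt{\lambda_j}\ \mathrm{Stage}(F_j)$.

**Lemma 5.** *Let $M=1$ and $s_j=s(\lambda_j)$. Then $f(z_j)-f^*\le64\lambda_j^2s_j^{3/2}$ for all $j\ge0$. Stage $j$ takes $O(s_j^{3/10})$ iterations, each with $O(\ln(1+s_j+\|A\|/\lambda_j))$ first-order calls.*

*Proof.* We have $\nabla^2F_j\succeq I$ and $M_4(F_j)\le1$. The termination condition of stage $j$ means $\|\nabla f_{\lambda_j}(z_j)\|\le\lambda_j^{3/2}$. For $j=0$ this inequality holds by the choice of $\lambda_0$. So the first claim follows from Lemma 1.

Let $\bar z$ minimize $f_{\lambda_j}$. Apply Lemma 1 to $z_{j-1}$ and to $\bar z$, and use $s_{j-1}\le s_j$:
$$\|z_{j-1}-\bar z\|\le8\sqrt{\lambda_{j-1}}\,s_{j-1}^{3/4}+8\sqrt{\lambda_j}\,s_j^{3/4}\le24\sqrt{\lambda_j}\,s_j^{3/4}.$$
Thus $\varrho\le24s_j^{3/4}$ for $F_j$. By (4) and (6), also $L\le1+2\|A\|/\lambda_j+64s_j^{3/2}$. It remains to use Lemma 4. ∎

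**Theorem 1.** *Let $f$ be convex with $M_4(f)\le M$, and let $x^*$ be a minimizer. For every $\epsilon>0$ and every splitting $x_0-x^*=u+A^{1/2}w$, the method finds an $\epsilon$-solution in*
$$O\left(\Big(\frac{M\|u\|^4}{\epsilon}\Big)^{1/5}+\big(1+M\|w\|^2\big)^{3/10}\mathcal L\right)\tag{10}$$
*iterations. Each iteration makes one call for the Hessian and $O(\mathcal L)$ first-order calls.*

*Proof.* Let $M=1$. Since $|\langle d,h\rangle|\le\|u\|\|h\|+\|w\|\|A^{1/2}h\|$, formula (2) gives $\sigma(\mu)\le\|u\|^2/\mu+\|w\|^2$. Put $b=\max\{1,2\|w\|^2\}$. The number $\max\{b,(\|u\|^2/(2\lambda_j))^{2/3}\}$ is feasible in the definition of $s_j$. Therefore
$$s_j^{3/2}\le\max\Big\{b^{3/2},\frac{\|u\|^2}{2\lambda_j}\Big\},\qquad f(z_j)-f^*\le\max\{64b^{3/2}\lambda_j^2,\ 32\|u\|^2\lambda_j\}.\tag{11}$$

Let $J$ be the first index with $f(z_J)-f^*\le\epsilon$. We may assume $J\ge1$. Applying (11) with $j=J-1$, we find that for every splitting
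$$\frac1{\lambda_J}\le4\max\Big\{\frac{8b^{3/4}}{\sqrt\epsilon},\ \frac{32\|u\|^2}\epsilon\Big\}.\tag{12}$$

First take $u=d$, $w=0$, and put $B=\|A\|+R_0^2$. Then (12) gives $B/\lambda_J=O(1+B^2/\epsilon)$. By (4), $\|\nabla f(x_0)\|\le(2\|A\|+R_0^2)R_0$, so $\lambda_0\le2B$. Hence $J=O(\mathcal L)$. By (11) and Lemma 5, every iteration of stages $1,\dots,J$ makes $O(\mathcal L)$ first-order calls.

Now take an arbitrary splitting. Up to a constant factor, the number of iterations is at most
$$\sum_{j=1}^Js_j^{3/10}\le Jb^{3/10}+O\big((\|u\|^2/\lambda_J)^{1/5}\big).$$
Since $2b^{3/4}\|u\|^2/\sqrt\epsilon\le b^{3/2}+\|u\|^4/\epsilon$, inequality (12) gives $\|u\|^2/\lambda_J=O(b^{3/2}+\|u\|^4/\epsilon)$. This proves (10). ∎

With $w=0$, we recover the optimal worst-case number of iterations $O((MR_0^4/\epsilon)^{1/5})$, up to the additive term $\mathcal L$. If $x_0-x^*$ lies in the range of $A$, we can take $u=0$. Then the convergence is linear, even when $A$ is singular. Unlike [13, Theorem 4], the theorem requires neither a bounded Hessian nor bounded level sets.

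Between these two cases there is a whole scale of rates. For $0\le\alpha<\frac12$ and $W>0$, put
$$Q_\alpha=\frac{M^{1+2\alpha}W^4}{\epsilon^{1-2\alpha}},\qquad\theta=\frac3{5(3+2\alpha)}.$$

**Corollary 1.** *Let $\sigma(\mu)\le W^2\mu^{2\alpha-1}$ for all $\mu>0$. This holds, in particular, if $x_0-x^*=A^\alpha w$ with $\|w\|\le W$. Then the method finds an $\epsilon$-solution in $O_\alpha(Q_\alpha^\theta+\mathcal L)$ iterations.*

*Proof.* The source condition implies the hypothesis, since $a^{2\alpha}/(a+\mu)\le\mu^{2\alpha-1}$ for $a\ge0$.

Let $M=1$ and $t_j=(W^2\lambda_j^{2\alpha-1})^{2/(3-2\alpha)}$. The hypothesis gives $s_j\le\max\{1,t_j\}$. The sequence $t_j$ grows geometrically, with ratio depending only on $\alpha$. With $J\ge1$ as above and $t=t_{J-1}$, the number of iterations is therefore $O_\alpha(J+t^{3/10})$.

If $t\le1$, we are done. Otherwise, Lemma 5 gives $\epsilon<64\lambda_{J-1}^2t^{3/2}$. Substituting $\lambda_{J-1}^{1-2\alpha}=W^2t^{-(3-2\alpha)/2}$, we obtain
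$$(\epsilon/64)^{1-2\alpha}<W^4t^{-(3+2\alpha)/2}.$$
Hence $t^{3/10}=O(Q_\alpha^\theta)$. ∎

In the example from the Introduction, $\sigma(\mu)=\sum_i(1+\mu i^2)^{-1}\le\frac\pi2\mu^{-1/2}$. So $\alpha=\frac14$, and for fixed $M$ the method needs $O(\epsilon^{-3/35})$ iterations as $\epsilon\to0$.

The factor $\mathcal L$ in the number of first-order calls can be made additive. We use the following consequence of [5, Theorem 1.2].

Let $F$ be convex with $M_4(F)\le1$, and let it have a minimizer within distance $r$ of $x$. Let $\|\nabla^2F\|\le L'$ on the ball of radius $5r$ around $x$. Suppose that $r^4/\delta\ge1$ and $L'r^2/\delta>2$. Then a deterministic method, given these parameters, finds a $\delta$-solution in
$$O\big((r^4/\delta)^{1/5}+\ln\ln(3+L'r^2/\delta)\big)$$
calls of the second-order oracle.

**Corollary 2.** *There is a deterministic method, using only $x_0$ and $M$, whose total number of calls of the second-order oracle satisfies the bounds of Theorem 1 and Corollary 1 with an additional term $O(\mathcal L^4)$.*

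*Proof.* Replace Steps 1 and 2 of Stage as follows. Start from $x=0$. For $r=R,R/2,\dots,1$, run the method of [5] from $x$ with $\delta=r^2/8$ and $L'=2\|\nabla^2F(x)\|+25r^2$, which is valid by (4). Abandon the round if the run exceeds its budget or its output is farther than $2r$ from $x$. Otherwise, take the output as the new $x$.

If $R\ge\varrho$, strong convexity shows inductively that each run ends within $r/2$ of $x_F$. So the round is not abandoned, the last run gives $F(x)-F_*\le\frac18$, and Step 3 terminates the stage.

In every round, $\|x\|\le4R$. For $j\le J$ we have $\ln(1+L+\varrho)=O(\mathcal L)$. Hence a run costs $O(r^{2/5}+\mathcal L)$ calls, and Step 3 costs $O(\mathcal L)$. A stage has $O(\mathcal L)$ rounds with $O(\mathcal L)$ runs each. Its total cost is thus $O(s_j^{3/10}+\mathcal L^3)$. Now sum over $j\le J=O(\mathcal L)$ as before. ∎

## 5 Lower bounds with a prescribed Hessian at the solution

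Fix a positive semidefinite matrix $A$ and a vector $d$ in $\mathbb R^n$, and define $d_\mu$ as in the Introduction. We say that a function $f$ on a space of dimension at least $n$ *has data* $(A,d)$ if, for some minimizer $x^*$ and some orthogonal matrix $U$,
$$\nabla^2f(x^*)=U(A\oplus0)U^T,\qquad x_0-x^*=U(d\oplus0).$$
Given $M$ and $\epsilon$, the bounds of Section 4 depend only on the data.

We allow any *local* oracle, that is, one whose answer depends only on the restriction of $f$ to an arbitrarily small neighborhood of the query. In particular, it may return derivatives of all orders.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mu>0$ and an integer $m\ge1$ satisfy*
$$C_0\,\mu\,m^{10/3}\le M\|d_\mu\|^2.\tag{13}$$
*Consider a deterministic method in dimension $n+2m$ that makes at most $m-1$ calls of a local oracle. Then there is a convex $f\in C^\infty$, with $M_4(f)\le M$ and data $(A,d)$, on which its output $\bar x$ satisfies*
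$$f(\bar x)-f^*\ge\frac{6M\|d_\mu\|^4}{C_0m^5}.$$

The proof uses a chain of differences with a resisting rotation, as in [1], and flat links, as in [5, Proposition 3.1]. The new element is a second function, hidden beneath the chain, that creates the required Hessian.

*Proof.* Let $x_0=0$ and $R=\|d_\mu\|$. Write $\mathbb R^{n+2m}=E_1\oplus E_2$, where $E_2$ is spanned by the eigenvectors of $A$ with eigenvalues greater than $\mu$. Then $\dim E_1\ge2m$. The restriction $A_1$ of $A\oplus0$ to $E_1$ has norm at most $\mu$.

*Construction.* Fix a smooth probability density on $\mathbb R$, supported in $[0,2]$ and symmetric about $1$. Integrating it twice, we get a convex function $\phi$ with
$$\phi(t)=0\ \ (t\le0),\qquad\phi(t)=t-1\ \ (t\ge2),\qquad0\le\phi'\le1.$$
In particular, $\phi(t)\ge\max\{0,t-1\}$.

Let $\psi(y)=\sqrt{1+\|y\|^2}-1$. Its derivatives of orders $1,\dots,4$ are bounded independently of the dimension, because $D^j\psi(y)[h]^j$ can be computed in the plane spanned by $y$ and $h$.

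For orthonormal $e_1,\dots,e_m\in E_1$, put
$$\hat y=\frac1{\sqrt m}\sum_{i=1}^me_i,\qquad\zeta_0=1,\qquad\zeta_i(y)=\sqrt m\,\langle e_i,y\rangle.$$
Let $\eta=m^{-5/3}$. For an operator $S$ on $E_1$ with $0\preceq S\preceq I$, define
$$q(y)=\frac1m\sum_{i=1}^m\phi\big(9m(\zeta_{i-1}(y)-\zeta_i(y))-1\big)+\phi(\psi(y)-1),$$
$$p(y)=\eta\,\psi\big(S^{1/2}(y-\hat y)/\eta\big),\qquad g=p+\phi(q-p).$$
Both $p$ and $q$ are convex. The function $(a,b)\mapsto a+\phi(b-a)$ is convex and non-decreasing in each argument. Hence $g$ is convex.

Since $\|\hat y\|=1$ and $\zeta_i(\hat y)=1$, the function $q$ vanishes near $\hat y$. Thus $g=p$ near $\hat y$, while $g\ge p\ge0$ everywhere. Consequently,
$$\min g=g(\hat y)=0,\qquad\nabla^2g(\hat y)=m^{5/3}S.\tag{14}$$

*Smoothness.* The linear part of the map $y\mapsto(9m(\zeta_{i-1}-\zeta_i))_{i=1}^m$ has norm at most $18m^{3/2}$. Therefore $\|Dq\|=O(m)$ and $\|D^jq\|=O(m^{3j/2-1})$ for $j=2,3,4$. Also, $\|D^jp\|=O(m^{5(j-1)/3})$.

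For $1\le j\le4$, all these bounds are $O(m^{5j/4})$. By the chain rule, $M_4(g)\le C_0m^5$ with an absolute constant $C_0\ge1$.

Define
$$f(x',x'')=\frac{MR^4}{C_0m^5}\,g(x'/R)+\tfrac12\big\|A^{1/2}(x''+d-d_\mu)\big\|^2,\qquad x'\in E_1,\ x''\in E_2.$$
Then $M_4(f)\le M$ and $f^*=0$.

*Resisting oracle.* Suppose that $\zeta_m(y)=0$. By Jensen's inequality, the average in the definition of $q$ is at least $\phi(8)=7$. Hence
$$q(y)\ge7+\max\{0,\|y\|-3\},\qquad p(y)\le\|y-\hat y\|\le\|y\|+1.$$
So $q(y)-p(y)\ge3$, and for every admissible $S$,
$$g=q-1\ \text{ near }y,\qquad g(y)\ge6.\tag{15}$$

We may assume that the method makes exactly $m-1$ queries. Let $Ry_1,\dots,Ry_{m-1}$ be their $E_1$-components, and let $Ry_m$ be that of the output. When $y_t$ becomes known, choose a unit vector $e_t$ orthogonal to $y_1,\dots,y_t$ and $e_1,\dots,e_{t-1}$. This is possible since $\dim E_1\ge2m$.

Then $\zeta_i(y_t)=0$ for all $i\ge t$. Thus (15) holds at $y_t$, and the terms of $q$ with $i>t$ vanish near $y_t$. The answer to query $t$ is therefore determined by $e_1,\dots,e_t$. It is consistent with all later choices and with every $S$. At the output, (15) gives the claimed error.

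*Choice of the Hessian.* Take an orthogonal map $U_1$ of $E_1$ with $U_1d_\mu=-R\hat y$, and set
$$S=\frac{C_0m^{10/3}}{MR^2}\,U_1A_1U_1^T.$$
By (13), $0\preceq S\preceq I$. By (14), $f$ has data $(A,d)$, with $U=U_1\oplus I$. ∎

**Corollary 3.** *Let $0\le\alpha<\frac12$ and $m=\lfloor(Q_\alpha/C_0^2)^\theta\rfloor\ge1$. Consider convex functions in dimension $2m+1$ with $M_4(f)\le M$ and $x_0-x^*=A^\alpha w$, $\|w\|\le W$. In the worst case, a deterministic method needs at least $m$ calls of a local oracle to find an $\epsilon$-solution.*

*Proof.* Take $n=1$, $A=\mu$ and $d=W\mu^\alpha$, where $\mu^{1-2\alpha}=MW^2/(C_0m^{10/3})$. Then (13) is an equality. The error after $m-1$ calls is at least $6C_0E>E$, where $E=\mu^2m^{5/3}/M$. Finally,
$$E^{1-2\alpha}=\frac{M^{1+2\alpha}W^4}{C_0^2\,m^{1/\theta}}\ge\epsilon^{1-2\alpha}.\qquad∎$$

Fix $M$, $W$, $\alpha<\frac12$ and a positive upper bound for $\|A\|$. Then $R_0\le W\|A\|^\alpha$ is bounded and $\mathcal L=O(\ln\frac1\epsilon)$ as $\epsilon\to0$. The hard instances above have $\|A\|=\mu\to0$, so they belong to this class for small $\epsilon$. By Corollaries 2 and 3, its dimension-free deterministic second-order oracle complexity is
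$$\Theta\Big(\epsilon^{-\frac{3(1-2\alpha)}{5(3+2\alpha)}}\Big),\qquad\epsilon\to0.$$

We now turn to arbitrary data and justify formula (1).

**Corollary 4.** *Fix $(A,d)$, $M$ and $\epsilon$, and let $G=G(\epsilon)$. Consider convex functions with $M_4(f)\le M$ and data $(A,d)$. The method of Section 4 finds an $\epsilon$-solution in $O((1+G)\mathcal L^{13/10})$ iterations. In dimension $n+2\lfloor G/C_0\rfloor$, every deterministic method needs, in the worst case, at least $\lfloor G/C_0\rfloor$ calls of a local oracle.*

*Proof.* Suppose that $m=\lfloor G/C_0\rfloor\ge1$, and let $\mu$ attain the maximum in (1). Then (13) holds. The error in Theorem 2 is at least $6\epsilon G^5/(C_0m^5)>\epsilon$, which proves the lower bound.

For the upper bound, let $M=1$, $d\ne0$ and $\bar R=(\epsilon G^5)^{1/4}$. If $R_0\le\bar R$, use Theorem 1 with $w=0$. Otherwise, let $\mu_0\ge0$ be the smallest number with $\|d_{\mu_0}\|>\bar R$.

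For positive $\mu\ge\mu_0$, the second term of the minimum in (1) exceeds $G$. So the first does not:
$$\|d_\mu\|^2\le\mu G^{10/3}.$$
Letting $\mu\downarrow\mu_0$, we get $\mu_0\ge\epsilon^{1/2}G^{-5/6}>0$.

Let $u$ be the component of $d$ corresponding to eigenvalues smaller than $\mu_0$. Let $w=A^{-1/2}(d-u)$, with the inverse taken on the range of $A$. Then $\|u\|\le\bar R$. Grouping the remaining eigenvalues into the intervals $[2^l\mu_0,2^{l+1}\mu_0)$, we obtain
$$\|w\|^2\le2G^{10/3}\big(1+\log_2(\|A\|/\mu_0)\big)=O(G^{10/3}\mathcal L).$$
The last step uses $G\le(R_0^4/\epsilon)^{1/5}$. Substituting this splitting into (10) completes the proof. ∎

## 6 Conclusion

For convex functions with bounded fourth derivative, the rate $k^{-5}$ is caused by the part of the initial error that lies in the nearly flat directions of $\nabla^2f(x^*)$. A bi-level second-order method can exploit this without knowing these directions. Theorem 2 shows that, for deterministic methods in high dimension, derivatives of higher order can improve the resulting bound only by logarithmic factors.

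Some questions remain open. For general data, the two bounds in Corollary 4 differ by a power of $\mathcal L$. In particular, when $x_0-x^*=A^{1/2}w$, we have not determined the exact dependence on $\ln(1/\epsilon)$. Our lower bounds do not cover randomized methods. Finally, as in [13], the method requires an upper bound for $M_4(f)$.
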